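# How to sample q-grams by value without storing them

Claude

*Autonomous unpublished manuscript*

## Abstract

Packet contents and documents are commonly analyzed through their $q$-grams. Value sampling and min-wise hashing select $q$-grams by content, so that all monitors make the same choices. The standard implementations fingerprint every $q$-gram, which requires a window of $q$ symbols.

We show that the window is unnecessary. We construct a random set of $q$-grams, independent of the data, whose occurrences can all be reported in one pass with $\mathrm{poly}(\varepsilon^{-1}\log n)$ space and time per symbol, for every $q\le n$. With high probability, the weighted sample preserves any fixed monotone subadditive frequency statistic within a factor $1\pm\varepsilon$. This gives min-wise hashing of $q$-grams, and mergeable sketches for the moments $F_p$, $0\le p\le1$, that support packet deletions, all in polylogarithmic space.

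These guarantees are for packets of length at least $q$, padded at the end so that each position starts a $q$-gram. Without padding there is an additive boundary term. We prove that removing this term needs $\Omega(q)$ bits if packets of unannounced length are summarized separately using only shared randomness. We also prove that pairwise independent value sampling needs $\Omega(q)$ bits at any rate that is not exponentially small.

## 1. Introduction

Inspecting the contents of a packet turns it into many stream updates, one for each substring of length $q$. Bhattacharyya, Madeira, Muthukrishnan and Ye [4] compare two ways of thinning these updates. Their *skipping* passes over stretches of content without hashing them. *Value sampling* [21, 25] keeps a $q$-gram when its hash matches a mask. They observe that value sampling follows every occurrence of a chosen $q$-gram, but must fingerprint all $q$-grams in order to choose.

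This raises a question. Can a monitor abandon almost every $q$-gram long before its end, and still sample by value with accuracy guarantees? Three requirements are in tension.

**Consistency.** The decision must depend only on the $q$-gram and a shared seed. This is what allows samples from different links to be compared or merged, and a packet to be deleted.

**Memory.** A rolling fingerprint needs the symbol that leaves the window. With much less than $q$ memory, most decisions must be made from a short prefix.

**Accuracy.** Decisions made from prefixes are correlated. One coin can discard every $q$-gram that begins in the same way.

We reconcile the three by tossing coins only at selected prefix lengths. The key fact is that, at a selected length $x$, no prefix carries more than an $8/x$ fraction of any monotone subadditive statistic. Our contributions are the following. Items 1 and 2 concern padded packets of length at least $q$.

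1. We give a filter that samples $q$-grams by value in $O(\varepsilon^{-2}\log^6 n)$ words and preserves such statistics (Theorems 1 and 2). A $q$-gram with no long periodic stretch is forwarded with probability $O(\varepsilon^{-2}\log^3 n/q)$.

2. Placing known sketches behind the filter gives min-wise hashing, resemblance estimation, and linear sketches for moments, distances and point queries (Theorems 3 and 4). To our knowledge, no method using $o(q)$ space was known for min-wise hashing of $q$-grams.

3. We show that the sampling rate is optimal for its space up to polylogarithmic factors, and that the usual pairwise independent sample cannot be computed without a window. We also show that the boundary term for unpadded packets cannot in general be removed (Theorems 5 and 6).

The savings are in memory and in the number of sketch updates, and they appear when $q$ is large. The filter's own time per symbol is polylogarithmic, which is more than that of a rolling hash.

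Section 2 fixes the model. Section 3 describes and analyzes the filter, and Section 4 applies it. Section 5 contains the lower bounds. Section 6 discusses earlier work and Section 7 concludes.

## 2. Preliminaries

The input is a sequence of *packets*, strings over an alphabet of size $n^{O(1)}$, read one symbol at a time. Their total length is at most a known bound $n$. Each has length at least $q$, and its length need not be announced.

We *pad* each packet with $q-1$ copies of a new symbol $\bot$. Every original position then starts one $q$-gram. A $q$-gram is *complete* if it does not contain $\bot$. We write $f_z$ for the number of positions that start the $q$-gram $z$.

A word has $O(\log n)$ bits, and $1/n\le\varepsilon\le1/2$. The input is fixed before the seed is drawn. "With high probability" means with probability $1-n^{-c}$, for any desired constant $c$.

### 2.1. Fingerprints and Periods

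We use polynomial fingerprints [16], $\varphi(u)=\sum_i u[i]\,\alpha^{|u|-i}$, where $\alpha$ is a random nonzero element of a binary field of size $n^{O(1)}$. Given the lengths, any two of $\varphi(u)$, $\varphi(v)$ and $\varphi(uv)$ determine the third in polylogarithmic time. The strings we compare come from a family of size $n^{O(1)}$ determined by the input. With high probability, distinct strings of equal length in this family have distinct fingerprints. We condition on this event in the analysis of the filter.

An integer $d\ge1$ is a *period* of $u$ if $u[i]=u[i+d]$ whenever both symbols exist. We use three standard facts.

**(P1)** If $u$ has periods $d,d'$ and $|u|\ge d+d'$, then it has period $\gcd(d,d')$ [11]. Consequently, if two substrings of a text have periods at most $L$ and overlap in at least $2L$ positions, they have the same least period, and it is a period of their union.

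**(P2)** If $u$ has least period $\rho\le L$ and $|u|\ge2L$, then the next occurrence of $u[1..L]$ in $u$ is exactly $\rho$ places later. An earlier one would make $u[1..\rho]$ equal to a proper rotation of itself.

**(P3)** The occurrences of $u$ that start in an interval of $|u|$ positions form an arithmetic progression, and consecutive ones are separated by the same prefix of $u$. A queue of these occurrences, each with the fingerprint of the text preceding it, therefore fits in $O(1)$ words [5, 22].

### 2.2. Data Stream Problems

Call $G:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ *admissible* if $G(0)=0$, $G$ is nondecreasing, and $G(a+b)\le G(a)+G(b)$. Put
$$W=\sum_z G(f_z).$$

**Moments.** The function $G(a)=a^p$ is admissible for $0\le p\le1$, with $0^0=0$. It gives $W=F_p$. In particular, $F_0$ is the number of distinct $q$-grams.

**Resemblance.** Let $D(A)$ be the set of $q$-grams of a packet collection $A$. The resemblance of $A$ and $B$ is $|D(A)\cap D(B)|/|D(A)\cup D(B)|$ [6]. We want to estimate it from summaries computed separately.

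**Distances and point queries.** The $q$-gram distance [26] is $\sum_z|f^A_z-f^B_z|$. A point query asks for $f_z$.

## 3. The Prefix Filter

Let $\lambda=\lceil\log_2n\rceil$, and let $\kappa=\Theta(\log n)$ be a sufficiently large even integer. Let $K$ be the least power of two with
$$K\ge768\,\kappa\lambda^2/\varepsilon^2 .$$

**Checkpoints.** Let $u$ be a string of length at most $q$, and set $L_0=K$. Given $L_k$, let $L_{k+1}$ be the least power of two $x$, with $L_k<x\le|u|$, such that
$$u[L_k+1..x]\text{ has no period }\le L_k .$$
Stop if there is no such $x$.

The numbers $L_1,L_2,\dots$ are the *checkpoints* of $u$, and the strings $u[1..L_k]$, $k\ge1$, are its *checkpoint prefixes*. Whether $x$ is a checkpoint depends only on $u[1..x]$. Also $L_{k+1}\ge4L_k$, since a string of length $L_k$ has period $L_k$.

Let $L(u)$ be the last checkpoint of $u$, or $K$ if it has none. The *weight* of $u$ is $\omega(u)=L(u)/K$.

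**Coins.** For each power of two $x\le q$, the seed contains an independent random polynomial $h_x$ of degree less than $\kappa$ over the fingerprint field. A checkpoint prefix $v$ of length $L_k$ *passes* if the first $\log_2(L_k/L_{k-1})$ bits of $h_{L_k}(\varphi(v))$ are zero. A string is *kept* if all its checkpoint prefixes pass. The probabilities telescope, so
$$\Pr[u\text{ is kept}]=1/\omega(u).$$

For each occurrence of a kept $q$-gram $z$, the filter *forwards* $(\varphi(z),\omega(z))$. It skips all other $q$-grams.

**Example 1.** For illustration take $K=2$ and $q=32$. A $q$-gram of distinct symbols has checkpoints 8 and 32, so it is kept with probability $1/16$. The $q$-gram $\mathtt{xy}(\mathtt{ab})^{15}$ has no checkpoint and is always kept. A $q$-gram beginning with $\mathtt{xy}(\mathtt{ab})^5\mathtt c$ has the single checkpoint 16 and is kept with probability $1/8$. ■

If $L=L(z)\le q/8$, then $z[L+1..x]$ has a period at most $L$, where $x>q/2$ is the largest power of two not exceeding $q$. Hence a $q$-gram is kept with probability less than $8K/q$, unless it has a substring of length at least $3q/8$ with a period at most $q/8$.

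### 3.1. Accuracy Analysis

**Theorem 1.** Fix a packet collection, an admissible $G$, and numbers $c_z$ with $0\le c_z\le G(f_z)$. With high probability,
$$\Big|\sum_{z\text{ kept}}\omega(z)\,c_z-\sum_zc_z\Big|\le\varepsilon W .$$

We first show that small shifts of a checkpoint prefix can be told apart. This limits how much of $W$ depends on any one coin, which in turn gives concentration.

**Lemma 1.** Let $v$ be a checkpoint prefix of length $x$. For $0\le j<j'\le x/8$, the string $v[j'+1..x]$ is not a prefix of $v[j+1..x]$. In particular, two occurrences of $v$ start more than $x/8$ apart.

PROOF. Otherwise $v[j+1..x]$ has period $d=j'-j\le x/8$. Let $L$ be the preceding checkpoint, or $K$ if there is none. We show that $v[L+1..x]$ has a period at most $L$, contrary to the definition of $x$.

If $x\le8L$, then $j\le L$ and $d\le L$, so $d$ is such a period.

If $x>8L$, the minimality of $x$ gives a period $\rho\le L$ of $v[L+1..x/2]$. The string $v[x/8+1..x/2]$ has periods $d$ and $\rho$, and length $3x/8\ge d+\rho$. By (P1) it has period $\gcd(d,\rho)$. It contains the first $d$ symbols of the $d$-periodic string $v[x/8+1..x]$. That string therefore has period $\gcd(d,\rho)$, and hence period $\rho$. It overlaps $v[L+1..x/2]$ in at least $\rho$ positions, so $v[L+1..x]$ has period $\rho$. ■

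**Lemma 2.** For every checkpoint prefix $v$ and every admissible $G$,
$$\sum_{z\text{ with prefix }v}G(f_z)\le\frac{8W}{|v|}.$$

PROOF. Write $w$ for the left side and $x=|v|$.

Suppose first that $v$ does not contain $\bot$. For $0\le j\le x/8$, let $Y_j$ be the set of $q$-grams beginning with $v[j+1..x]$. These sets are disjoint by Lemma 1.

Fix $j$. For $z$ with prefix $v$, let $Y_{j,z}\subseteq Y_j$ consist of the $q$-grams beginning with $z[j+1..q]$. All such $z$ agree on their first $j$ symbols, so the sets $Y_{j,z}$ are disjoint. If $z$ starts at position $t$, then $t+j$ is an original position and starts a member of $Y_{j,z}$. Therefore
$$\sum_{y\in Y_{j,z}}G(f_y)\ \ge\ G\Big(\sum_{y\in Y_{j,z}}f_y\Big)\ \ge\ G(f_z).$$
Summing over $z$ and $j$ gives $W\ge wx/8$.

Now suppose that $v$ contains $\bot$. At most one occurring $q$-gram $z$ has prefix $v$, and it occurs at most once per packet. So there are at least $f_z$ packets. For each $1\le j\le q-1$, every packet has a $q$-gram with exactly $j$ copies of $\bot$. By admissibility, the $q$-grams with exactly $j$ copies contribute at least $G(f_z)$ to $W$. Thus $W\ge(q-1)w\ge wx/8$. ■

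**Lemma 3.** Let $\mu$ assign nonnegative masses to the length-$m$ substrings of the padded input, where $m\le q$, and let $\mu$ be independent of the seed. Write $\mu(v)$ for the mass of the strings with prefix $v$. Suppose that the total mass is at most $M$, and that $\mu(v)\le M/|v|$ for every checkpoint prefix $v$. With high probability,
$$\Big|\sum_{u\text{ kept},\ |u|=m}\omega(u)\mu(u)-\sum_{|u|=m}\mu(u)\Big|\le\frac{\varepsilon M}{8}.$$

PROOF. If $m\le K$, everything is kept with weight 1. Otherwise, for powers of two $x$ with $K\le x\le m$, put
$$Z_x=\sum_{v\text{ kept},\ |v|=x}\omega(v)\mu(v).$$
Then $Z_K$ is the total mass, and the last $Z_x$ is the weighted sum in the statement.

Fix the hash functions for lengths below $x$, and suppose $Z_{x/2}\le2M$. Consider a string $v$ of length $x$ whose first half $v'$ is kept.

- If $v$ is not a checkpoint prefix, it contributes $\omega(v')\mu(v)$ to $Z_x$.
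- If it is one, it contributes $x\mu(v)/K\le M/K$ with probability $L(v')/x$, and zero otherwise. The mean is again $\omega(v')\mu(v)$.

So $Z_x$ has conditional mean $Z_{x/2}$. Its random terms are $\kappa$-wise independent and lie in $[0,M/K]$.

Let $X$ be a sum of $\kappa$-wise independent variables in $[0,1]$, with $\kappa\ge4$ even. Bellare and Rompel [3] prove that
$$\Pr\big[|X-\mathbf EX|\ge a\big]\le8\Big(\frac{\kappa\,\mathbf EX+\kappa^2}{a^2}\Big)^{\kappa/2}.$$
Apply this in units of $M/K$, with $\mathbf EX\le2K$ and $a=\varepsilon K/(8\lambda)$. The fraction in parentheses is at most $192\kappa\lambda^2/(\varepsilon^2K)\le1/4$. Hence
$$|Z_x-Z_{x/2}|\le\frac{\varepsilon M}{8\lambda}$$
except with probability $8\cdot2^{-\kappa}$. There are at most $\lambda$ steps, and the bound $Z_x\le2M$ persists as long as they succeed. ■

PROOF OF THEOREM 1. Apply Lemma 3 with $\mu(z)=c_z$ and $M=8W$. Lemma 2 supplies the hypothesis. ■

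### 3.2. Update Procedure

Let $z$ be the $q$-gram starting at position $t$. The *age* of $t$ is the number $m$ of symbols of $z$ read so far. The position is *live* while $z[1..m]$ is kept.

We maintain the fingerprint of the packet read so far. For each live position we also retain the fingerprint of the text preceding it, so $\varphi(z[1..m])$ is available. Write $L=L(z[1..m])$. A live position is in one of two phases.

**Probing Phase ($m<4L$).** The position has its own record. It searches for the least $d\le L$ such that the pattern $z[L+1..2L]$ recurs $d$ places later.

The search is streaming pattern matching [10, 22]. For each power of two $y<L$, it queues the later starts that match the first $y$ symbols of the pattern. Each is tested against the first $2y$ symbols when that many have arrived. The pattern starts earlier than every candidate, so its prefix fingerprints are known in time. By (P3), the search takes $O(\log n)$ words.

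If $d$ is found, this happens at age $2L+d$. The position then reads the next $d$ symbols, $Q$, and checks that $Q=z[2L+1..2L+d]$. While reading $Q$, it records the fingerprint of the prefix of $Q$ of length $(x-2L)\bmod d$, for each power of two $x$ with $4L\le x\le q$. From these it computes a *forecast*: for each such $x$, the fingerprint of the first $x$ symbols of $z[1..2L]QQQ\cdots$. This is finished by age $2L+2d\le4L$.

By (P2), $z[L+1..x]$ has a period at most $L$ exactly when $d$ is found, the check succeeds, and $z[1..x]$ matches its forecast. So if the search or the check fails, the next checkpoint is $4L$, provided $4L\le q$. Otherwise it is the first $x$ at which the forecast fails.

**Coasting Phase ($m\ge4L$).** Let $x$ be the power of two with $x\le m<2x$. Positions with the same prefix $v=z[1..x]$ form a *group*. The group shares one record, holding $\varphi(v)$, $L$, the forecast, and a queue of its members.

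All occurrences of $v$ behave identically up to age $x$. The queue therefore contains all occurrences of $v$ in an interval of at most $x$ starts, and takes $O(1)$ words by (P3). At age $2x$ a member leaves the queue and is compared with the forecast. On a match it joins the group of $z[1..2x]$. Otherwise $2x$ is a checkpoint.

In either phase, a position that reaches a checkpoint evaluates its coin. It is dropped on failure and starts a new probing phase on success. A position that is live at age $q$, after any checkpoint at that age, is forwarded and removed.

### 3.3. Time & Space Analysis

**Theorem 2.** With high probability, the filter forwards exactly the occurrences of the kept $q$-grams, each when its last symbol is read. It uses $O(K\log^3n)=O(\varepsilon^{-2}\log^6n)$ words, including the seed, and $\mathrm{poly}(\varepsilon^{-1}\log n)$ time per symbol.

PROOF. Correctness was shown in Section 3.2. For the space bound, call a start *$L$-live* if its length-$L$ prefix is a kept checkpoint prefix. Call every start $K$-live. We claim that, with high probability,

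> $(*)$ for every $L$, every interval of $4L$ starts contains at most $7K$ that are $L$-live.

This is immediate for $L=K$. For $L>K$, fix an interval. For each start in it that has a checkpoint at $L$, put one unit of mass on its length-$L$ prefix. The total mass is at most $4L$. By Lemma 1, a checkpoint prefix $v$ with $|v|\le L$ has
$$\mu(v)\le1+32L/|v|\le33L/|v|.$$
Lemma 3 with $M=33L$ bounds the weighted kept mass by $4L+33\varepsilon L/8\le7L$. Each $L$-live start has weight $L/K$. A union bound over lengths and intervals proves $(*)$.

*Probing records.* The probing positions with a given $L$ are $L$-live and lie among the last $4L$ starts. By $(*)$ there are $O(K\log n)$ probing records in all.

*Group records.* Fix $L$ and $x\ge4L$. The corresponding coasting positions lie in four intervals of $x/4$ starts. Consider one interval in the padded packet $T$.

For each of these positions $t$, the string $T[t+L..t+x-1]$ has a period at most $L$. Any two such strings overlap in at least $x-L-x/4\ge2L$ positions. By (P1), they all lie in one substring with a period $\rho\le L$. Let that substring begin at $a$.

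Every such $t$ satisfies $t\ge a-L$. If $t\ge a$, we can subtract multiples of $\rho$ from $t$, without changing its length-$x$ prefix, until it lies in $[a,a+\rho)$. Thus each group has the same length-$x$ prefix as some start in $[a-L,a+L)$, and that start is $L$-live. Different groups give different starts. By $(*)$ there are at most $28K$ groups for each pair $(L,x)$, and $O(K\log^2n)$ groups in all.

Each record takes $O(\log n)$ words and polylogarithmic time per symbol. The seed takes $O(\log^2n)$ words. Padding at most doubles the input length. ■

We abort if the space bound is exceeded, which makes that bound unconditional.

## 4. Applications

The output of the filter on a packet depends only on that packet and the seed. Hence any mergeable sketch placed behind it remains mergeable, however the packets are divided among monitors.

### 4.1. Min-wise Hashing and Resemblance

We use the following result of Indyk [13]. For a constant $C$, let $g:[N]\to[N]$ be $C\log(1/\varepsilon)$-wise independent. In any set $X$ of size at most $\varepsilon N/C$, each element attains the strict minimum of $g$ with probability $(1\pm\varepsilon)/|X|$. We take $N=n^{O(1)}$ sufficiently large.

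**Update Procedure:** A forwarded $z$ is replaced by the keys $(\varphi(z),1),\dots,(\varphi(z),\omega(z))$. Let $H(z)$ be the least value of $g$ on these keys, and let $H(z)=\infty$ if $z$ is not kept. We maintain $H(A)=\min_{z\in D(A)}H(z)$. Each position produces one key in expectation.

**Query Procedure:** To compare two collections, test whether $H(A)=H(B)$. To merge them, take the minimum.

**Theorem 3.** With high probability, $H(A)$ is computed in one pass with $\mathrm{poly}(\varepsilon^{-1}\log n)$ space and expected time per symbol. For every collection $A$ of padded packets and every $z\in D(A)$,
$$\Pr[z\text{ is the unique minimizer of }H\text{ on }D(A)]=\frac{1\pm O(\varepsilon)}{|D(A)|}.$$
For any two nonempty such collections, $\Pr[H(A)=H(B)]$ is within $O(\varepsilon)$ of their resemblance.

PROOF. The resource bounds follow from Theorem 2.

Apply Theorem 1 with $c_z=G(f_z)=\min(f_z,1)$. With high probability, the number of distinct keys is $(1\pm\varepsilon)|D(A)|$. Fix a filter seed for which this holds and $z$ is kept. One of the keys of $z$ then attains the strict minimum with probability $(1\pm O(\varepsilon))\,\omega(z)/|D(A)|$. Multiplying by $\Pr[z\text{ is kept}]=1/\omega(z)$ gives the formula. Exceptional seeds and ties between keys have probability $n^{-c}$, which is negligible because $\omega(z)$, $|D(A)|$ and $1/\varepsilon$ are at most $n$.

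Now apply the formula to the union of $A$ and $B$. The minimizer is unique with probability $1-O(\varepsilon)$. When it is unique, $H(A)=H(B)$ exactly if it lies in $D(A)\cap D(B)$. ■

With $O(\varepsilon^{-2}\log n)$ independent copies, resemblance is estimated within $O(\varepsilon)$ with high probability.

### 4.2. Moments, Distances and Point Queries

Here packets may also be deleted. A deleted packet is streamed again with a negative sign, and it counts towards $n$. We require the final multiplicity of every packet to be nonnegative.

For each fixed $p\in[0,1]$, there is a linear sketch of size $\mathrm{poly}(\varepsilon^{-1}\log n)$ that estimates $\sum_i|a_i|^p$ within $1\pm\varepsilon$, with high probability, for integer vectors $a$ of polynomial dimension and magnitude [14, 15]. For $p=0$ it is linear over a finite field.

**Update Procedure:** Keep one such sketch for each of the $O(\log n)$ possible weights. Send each forwarded fingerprint, with the sign of its packet, to the sketch for its weight. Also send it, unweighted, to a Count-Min sketch [8].

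**Query Procedure:** For $F_p$, add up the estimates multiplied by their weights. For a distance, first subtract the sketches of the two collections. For a point query, use the Count-Min sketch.

**Theorem 4.** Fix $p\in[0,1]$. These sketches are additive over padded packets and use $\mathrm{poly}(\varepsilon^{-1}\log n)$ space. With high probability they estimate:

1. $F_p$ within a factor $1\pm O(\varepsilon)$;
2. $\sum_z|f^A_z-f^B_z|^p$ within $O(\varepsilon)\,(F_p(A)+F_p(B))$;
3. any given $f_z$ within $\varepsilon F_1$.

PROOF. A deletion cancels an insertion exactly, so we apply Theorem 1 to the final collection, with $G(a)=a^p$. For item 1, take $c_z=f_z^p$. For item 2, use the combined collection and take
$$c_z=|f_z^A-f_z^B|^p\le(f_z^A+f_z^B)^p.$$
The underlying sketches change each weighted sum by a factor $1\pm\varepsilon$.

For item 3, the Count-Min estimate exceeds the forwarded frequency by between $0$ and $\varepsilon F_1$, with high probability. If $z$ is kept, its forwarded frequency is $f_z$. Otherwise it is zero, and $z$ has a checkpoint of length at least $4K$. Lemma 2 then gives $f_z\le2F_1/K\le\varepsilon F_1$. ■

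The last step also shows that every $q$-gram with $G(f_z)>2W/K$ is kept, with weight 1, for every seed. The filter never skips such a heavy hitter.

### 4.3. Complete q-grams

To count only complete $q$-grams, discard forwarded $q$-grams that contain $\bot$, and set $c_z=0$ for them in Theorem 1. Let $W_0$ be the contribution of the complete $q$-grams to $W$, and let $r$ be the number of packets. By subadditivity, the error is at most
$$\varepsilon W\le\varepsilon\big(W_0+r\,q\,G(1)\big).$$

For example, let $d_q$ be the number of distinct complete $q$-grams in two documents together. The sizes of their union and intersection are estimated within $O(\varepsilon)(d_q+q)$. Their unpadded resemblance is therefore estimated within $O(\varepsilon)$ whenever $d_q\ge q$.

This also applies to the compression distance of Becker et al. [2], which is computed from $\max_qd_q/q$ for the pair and for each document alone. Each maximum is at least 1, and $d_{q+1}\ge d_q-2$. So the $O(\varepsilon^{-1}\log n)$ lengths $\lfloor(1+\varepsilon)^i\rfloor$ give each maximum within $1\pm O(\varepsilon)$, and the distance within $O(\varepsilon)$ by [2, Lemma 3.3]. The two documents can be streamed separately in $\mathrm{poly}(\varepsilon^{-1}\log n)$ space, where [2] uses $O(\sqrt n\log n)$ words.

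## 5. Lower Bounds

We use the standard argument for augmented indexing [1]. Let $X$ be a uniform bit string, and let $\sigma$ be the $s$-bit state of an algorithm after reading $X$. The seed is free. By the chain rule,
$$s\ge\sum_jI_j,\qquad I_j=I(X_j;\sigma\mid X_{>j},\text{seed}).\tag{1}$$
Suppose $X_j$ can be guessed from $\sigma$, $X_{>j}$ and the seed with error at most $\eta\le1/2$. Then Fano's inequality gives $I_j\ge1-\mathsf h(\eta)$, where $\mathsf h$ is the binary entropy.

### 5.1. Value Sampling

A *value sampler* is a one-pass algorithm whose seed determines a set $S\subseteq\{0,1\}^q$, with the following property. Fix any text of length between $q$ and $2q$, and any $z$. Conditioned on $z\in S$, the state after the text decides whether the text ends in $z$ with error at most $1/10$. The *rate* of the sampler is $\beta=\Pr[z\in S]$ for a uniformly random $z$.

Our filter is a value sampler of rate at least $\min(1,K/q)$, and it uses $O(K\log^4n)$ bits.

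**Theorem 5.** A value sampler of rate $\beta$ uses at least $\beta q/2$ bits. If the events $z\in S$ are pairwise independent, each of probability $\beta\ge40\cdot2^{-q/2}$, then it uses $\Omega(q)$ bits.

PROOF. Let $|X|=q$. For a bit $b$ and a string $y\in\{0,1\}^{j-1}$, put $z=b\,X_{>j}\,y$. The text $Xy$ ends in $z$ exactly if $b=X_j$. The decoder can continue the algorithm from $\sigma$ on $y$.

For the first claim, choose $b$ and $y$ uniformly. The event $z\in S$ has probability $\beta$, is known to the decoder without $\sigma$, and is independent of $X_j$. Conditioned on it, the decoder recovers $X_j$ with error at most $1/10$. Hence $I_j\ge\beta(1-\mathsf h(1/10))\ge\beta/2$, and (1) applies.

For the second claim, let $j-1\ge q/2$ and $b=0$. Let $Y$ be the set of $y$ for which $z\in S$. Its expected size is $m=\beta2^{j-1}\ge40$. The decoder chooses $y$ uniformly from $Y$.

By Chebyshev's inequality, $\Pr[|Y|<m/2]\le4/m\le1/10$. The expected number of $y\in Y$ that give a wrong answer is at most $m/10$. The total error is thus at most
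$$\frac1{10}+\frac2m\cdot\frac m{10}=\frac3{10}.$$
So $I_j=\Omega(1)$ for $\lfloor q/2\rfloor$ values of $j$. ■

### 5.2. Packet Boundaries

**Theorem 6.** Suppose each packet is summarized separately by a one-pass $s$-bit algorithm that is deterministic given a shared seed and is not told the packet length. Suppose the summaries yield the number of distinct *complete* $q$-grams in the collection within $1\pm1/4$, with probability $2/3$. Then $s=\Omega(q)$. This holds even for $O(q)$ packets of length less than $2q$ over an alphabet of size $O(q)$.

PROOF. Let $|X|=q-1$. Let $\mathtt a$ be a new symbol, and let $\mathtt b$ range over $10q$ further symbols. By continuing from copies of $\sigma$, the decoder obtains the summaries of all packets $X\,\mathtt a^{j-1}\mathtt b$. It computes by itself the summaries of all packets $0\,X_{>j}\,\mathtt a^{j-1}\mathtt b$.

Fewer than $q$ distinct complete $q$-grams avoid the final symbols $\mathtt b$. The number that contain one is $10q$ if $X_j=0$, and $20q$ otherwise. The estimate distinguishes at most $11q$ from at least $20q$. Hence $I_j\ge1-\mathsf h(1/3)$ for every $j$, and (1) applies. ■

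## 6. Related Work

Selecting substrings by fingerprint goes back to Manber [21] and Broder [6], and was used for worm detection by Singh et al. [25]. Min-wise independence is due to Broder et al. [7]. Lemire and Kaser [20] estimate $q$-gram statistics with rolling hashes. These methods keep a window of $q$ symbols. The skipping of [4] selects by position in the stream, so different occurrences of one $q$-gram can be treated differently.

The closest result is that of Becker et al. [2]. They compute mergeable distinct-count sketches for the lengths that matter to substring complexity. They obtain the departing symbols from a window or a compressed copy of the text, using $O(\sqrt n\log n)$ words. Our filter changes the hash function so that most departing symbols are never needed.

Winnowing [24], syncmers [9] and synchronizing sets [17] select positions from local content, and synchronizing sets treat periodic regions separately. Their guarantees concern the density and consistency of the selected positions. Theorem 1 additionally controls the error of statistics over distinct $q$-grams.

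The fingerprint queues in Section 3.2 come from streaming pattern matching [5, 22] and periodicity testing [10]. Counting distinct substrings through shifted windows is familiar from work on compressibility [18, 23]. Lemma 2 uses that idea to limit the influence of a single coin. Weighting by inverse sampling probability is the Horvitz–Thompson estimator [19]. Padding is a common convention for $q$-grams in databases [12].

## 7. Concluding Remarks & Extensions

For padded packets, value sampling of $q$-grams needs only polylogarithmic memory and preserves monotone subadditive statistics. The sample is independent of the data, so comparison, merging and deletion carry over from the underlying sketches.

The method does not cover self-join size or other moments with $p>1$. A single $q$-gram placed in $k$ unrelated contexts can contribute $k^p$ to $F_p$, while all the surrounding $q$-grams contribute $O(kq)$. Lemma 2 then fails. We leave open whether some other mergeable sketch handles $1<p\le2$ in polylogarithmic space, and whether the filter can run in constant time per symbol.
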